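# Verification of Symmetric Uni-Rings for Leads-To Properties with Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a deadline makes leadsto properties $R\leadsto Q$ verifiable on symmetric unidirectional rings (uni-rings). Processes are deterministic, self-disabling and constant-space, $R$ and $Q$ are conjunctive predicates, and time is the number of steps under an unfair interleaving scheduler. First, we show that for every rational $c>1/2$ it is undecidable whether a protocol silently stabilizes within $cN^2$ steps on all ring sizes $N$. Then, we show that the problem is decidable for deadlines $cN^2+dN$ with $c\le 1/2$. The reason is a gap. A silent-stabilizing protocol either takes $O(N)$ steps, or takes at least $(1/2+\varepsilon)N^2$ steps for some $\varepsilon>0$ and infinitely many $N$. The constant $1/2$ is optimal. For an arbitrary conjunctive $R$, we show that the threshold of decidability drops to order $N\log N$. We also prove that if, for a single ring size $K$, all computations have fewer than $K(K-1)/2$ steps, then the protocol terminates in linear time on every ring.

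## 1 Introduction

This paper studies how long a symmetric uni-ring may take to satisfy $R\leadsto Q$, and whether a given bound on that time can be verified for all ring sizes. We work in the model of Ebnenasir [3], which has deterministic, self-disabling, constant-space processes and conjunctive predicates, with interleaving and no fairness. The question matters for two reasons. First, a response is usually required by some deadline, and not just eventually. Second, verifying $R\leadsto Q$ is undecidable [3], and one would like to know which part of the problem can be saved.

The known undecidability proofs [3, 4, 15] start from livelocks and do not measure time. The known positive results give sufficient conditions for livelock-freedom [5, 6]. To our knowledge, neither the possible response times of these protocols nor the verification of deadlines has been studied.

We determine where decidability ends. Consider deadlines $N(g(N)+d)$, where $d$ is part of the input and $g$ is a fixed computable nondecreasing function that is constant or unbounded.

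- Silent stabilization by the deadline is decidable iff $\liminf g(N)/N\le 1/2$. In particular, $cN^2+dN$ is decidable iff $c\le1/2$.
- The property $\mathit{true}\leadsto Q$, without silence, has the same threshold. Here we leave the case of equality open.
- The general property $R\leadsto Q$ is decidable iff $\liminf g(N)/\log N=0$.

The third statement is a ring analogue of a theorem of Gajser on one-tape Turing machines [7]. The first is our main result, and it rests on three facts. A protocol that takes superlinear time tiles the plane, and a triangle of the tiling gives a computation of $N(N-1)/2$ steps. Next, recurrence in the tiling lets the scheduler use collisions to send a positive fraction of the propagations around the ring again. This is why $c=1/2$ is still decidable. Finally, we construct protocols in which that fraction is as small as we like, whatever collisions occur, unless a given Turing machine halts.

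The first fact also yields a test that uses one ring size. If all computations on the ring of size $K$ have fewer than $K(K-1)/2$ steps, then no process on any ring moves $K^2$ times. So a model-checking run that counts steps can prove livelock-freedom for all sizes.

**Organization.** Section 2 defines the model and states the main theorem. Section 3 treats the undecidable cases. Section 4 proves the gap theorems and gives the decision procedure. Section 5 works out two examples, Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

**Definition 2.1 (Protocol).** A protocol $p$ consists of a domain $D$ of finite size $M\ge2$ and a partial function $\delta:D\times D\to D$. It is *self-disabling*: if $\delta(a,b)=c$, then $\delta(a,c)$ is undefined. On a ring of size $N\ge2$, process $P_i$ ($i\in\mathbb Z_N$) holds a value $x_i\in D$. It is *enabled* if $\delta(x_{i-1},x_i)$ is defined. In a *step*, one enabled process *moves* by assigning this value to $x_i$. A computation is *maximal* if it is infinite or ends in a *deadlock*, a state with no enabled process.

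Throughout, $R=\forall i: r(x_{i-1},x_i)$ and $Q=\forall i:q(x_{i-1},x_i)$. The *locality graph* $G_R$ has vertex set $D$ and arc relation $r$, so the states of $R$ are its closed walks. The protocol is *silent* in $Q$ if every state of $Q$ is a deadlock. This holds iff $\delta$ is undefined on every arc that lies on a cycle of $G_Q$.

**Definition 2.2 (Response Time).** $T(N)$ is the least $t$ such that every maximal computation on the ring of size $N$ that starts in $R$ visits $Q$ within $t$ steps. If there is no such $t$, then $T(N)=\infty$.

Each $T(N)$ is computable, and $p$ satisfies $R\leadsto Q$ iff all of them are finite. *Silent stabilization* is the case where $R=\mathit{true}$ and $p$ is silent in $Q$. In that case $T(N)$ is at least the length of every computation on $N$ processes.

**Histories.** Fix a finite computation. Let $P_i$ make $m_i$ moves, and let $h_i(t)$ be its value after $t$ of them. The word $h_i$ is its *history*. Let $\rho_i(t)$ be the number of moves that $P_{i-1}$ has made when $P_i$ makes its $t$-th move. We say that the move $(i,t)$ *reads* $(i-1,\rho_i(t))$. Then

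$$h_i(t)=\delta\big(h_{i-1}(\rho_i(t)),\,h_i(t-1)\big),\tag{1}$$

$$0\le\rho_i(1)<\rho_i(2)<\dots<\rho_i(m_i)\le m_{i-1}.\tag{2}$$

The strict inequalities hold because $p$ is self-disabling. Hence $t-\rho_i(t)$ is nonincreasing and at most $1$, and $m_i\le m_{i-1}+1$. It follows that

$$\sum_i m_i\le\binom N2+N\min_i m_i.\tag{3}$$

In the language of [3], a chain of reads is a *propagation*, and an index skipped by $\rho_i$ is a *collision*.

**Diagrams.** A *diagram* is a map $F$ from a subset of $\mathbb Z^2$ to $D$ such that
$$F(x,y)=\delta\big(F(x-1,y),F(x,y-1)\big)$$
whenever these three points are in its domain. We call $x$ the column and $y$ the row. An *$n$-square* is a diagram on $\{0,\dots,n\}^2$, and a *plane diagram* is one on $\mathbb Z^2$. By compactness, a plane diagram exists iff $n$-squares exist for all $n$.

Let $F$ be a diagram on a rectangle or on the plane. A *cut* is a vector $(y_0,\dots,y_{K-1})$ of rows with $y_{i-1}-y_i\in\{0,1\}$. A sequence of $K$ consecutive processes *is at* this cut if it holds the values $F(i,y_i)$.

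**Lemma 2.3.** *Let $y\le y'$ be cuts with $y_0=y'_0$. Processes at $y$ can reach $y'$ in $\sum_i(y_i'-y_i)$ steps, without a move of the first process. In particular, a $(K-1)$-square gives a computation of $\binom K2$ steps on $K$ consecutive processes.*

*Proof.* Among the indices with $y_i<y_i'$, take those with least $y_i$, and let $i$ be the smallest of them. If $y_{i-1}=y_i$, then $y'_{i-1}\ge y'_i>y_{i-1}$, contrary to the choice of $i$. If $y_{i+1}=y_i-1$, then $y'_{i+1}\ge y'_i-1>y_{i+1}$, again contrary to that choice. So process $i$ can move to $F(i,y_i+1)$, and the result is a cut. Repeat until $y'$ is reached. For the last claim, take $y_i=K-1-i$ and $y'_i=K-1$. ∎

The next fact is part of the characterization of livelocks in [15].

**Lemma 2.4.** *A plane diagram with periods $(\Pi,0)$ and $(0,\Pi)$ gives an infinite computation on the ring of size $2\Pi$.*

*Proof.* Start from $x_i=F(i,-\lfloor i/2\rfloor)$. Move all even processes and then all odd ones. Every process has advanced one row, so this can be repeated. ∎

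**Lemma 2.5.** *Suppose that a computation leads from a state in $R\setminus Q$ to a deadlock outside $Q$, possibly passing through $Q$. Then $p$ does not satisfy $R\leadsto Q$.*

*Proof.* Let the computation be $s_0,\dots,s_\ell$, on $N$ processes. Form a ring of $2\ell+4$ blocks of $N$ processes, each block holding $s_0$. A block can advance from $s_\tau$ to $s_{\tau+1}$ if the preceding block holds $s_\tau$ or $s_{\tau+1}$. Indeed, the predecessor of the moving process has the same value in these two states.

Fix two adjacent blocks, and let $e_j\in\{0,\dots,\ell+1\}$ be the distance of block $j$ from this pair. In round $u=1,\dots,2\ell+1$, advance each block with $1\le u-e_j\le\ell$ to $s_{u-e_j}$, in order of decreasing $e_j$. Each of these steps is permitted.

The two blocks at distance $\ell+1$ hold $s_0$ through round $\ell+1$. The two blocks at distance $0$ hold $s_\ell$ from the end of round $\ell$ onward. So $Q$ is violated at all times, and the computation ends in a deadlock. ∎

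A *rate* is a computable nondecreasing function $g$ from ring sizes to nonnegative rationals that is constant or unbounded.

**Problem 2.6 (Verification with Rate $g$).** Given $p$, $R$, $Q$ and $d\in\mathbb N$, is $T(N)\le N(g(N)+d)$ for all $N\ge2$?

**Theorem 2.7.** *Let $g$ be a rate.*

1. *For silent stabilization, Problem 2.6 is decidable iff $\liminf g(N)/N\le1/2$.*
2. *For $R=\mathit{true}$, it is decidable if $\liminf g(N)/N<1/2$, and undecidable if $\liminf g(N)/N>1/2$.*
3. *For arbitrary conjunctive $R$, it is decidable iff $\liminf g(N)/\log N=0$.*

## 3 Undecidability for Long Deadlines

This section proves the negative parts of Theorem 2.7. Both reductions use the following standard encoding of a Turing machine started on a blank tape.

One can compute a finite set $S$ with distinct elements $\bot,\top$, and a function $\gamma:S^2\to S$ that returns $\top$ whenever an argument is $\top$, with the following property. Define $\Gamma$ on $\mathbb N^2$ by $\Gamma=\bot$ on the axes and
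$$\Gamma(x,y)=\gamma(\Gamma(x-1,y),\Gamma(x,y-1))$$
elsewhere. Then $\top$ occurs in $\Gamma$ iff the machine halts.

To obtain $\gamma$, let the antidiagonal $x+y=2t+2$ hold the tape cells $-t,\dots,t$ at time $t$, and let the odd antidiagonals hold pairs of adjacent cells. The symbol $\bot$ is read as blank, $\gamma(\bot,\bot)$ is the initial head cell, and a halting head is replaced by $\top$. If the machine halts, there is an $n_0$ such that $\Gamma(x,y)=\top$ for all $x,y\ge n_0$.

### 3.1 Silent Stabilization

**Theorem 3.1.** *Given a Turing machine and a power of two $L\ge2$, one can compute a protocol $p$ and a predicate $Q$ in which $p$ is silent, such that the following holds for $R=\mathit{true}$. If the machine halts, then $T(N)=\infty$ for some $N$. Otherwise, for all $N$,*
$$\binom N2\le T(N)\le\binom N2+\frac{420}{L}N^2 .$$

By (3), the upper bound follows once some process is shown to move at most $420N/L$ times. We first show that any computation in which all processes move often splits into collision-free bands. We then build a protocol for which the bands have small total height.

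A *band* of height $w$ and period $(N,-k)$, with $k\ge1$, is a diagram on a set
$$\{(x,y_x+u): x\in\mathbb Z,\ 0\le u\le w\},\qquad y_{x-1}-y_x\in\{0,1\},$$
that is invariant under translation by $(N,-k)$.

**Lemma 3.2 (Bands).** *Suppose that every process moves at least $m\ge1$ times in a finite computation on $N$ processes. Then there are integers $N\ge k_1\ge\dots\ge k_m\ge1$ such that, whenever $k_\tau=k_{\tau+w}$, the protocol has a band of height $w$ and period $(N,-k_\tau)$.*

*Suppose also that values carry a counter modulo $L$, and that each move increments the mover's counter and makes it equal to the predecessor's. Then $L$ divides every $k_\tau$.*

*Proof.* Let $t_i^\tau$ be the largest $t$ such that a chain of zero or more reads leads from some move $(i',\tau)$ to $(i,t)$. Then $\tau\le t_i^\tau\le m_i$. By (2), the corresponding chain from $(i',\tau+1)$ has strictly larger indices, so $t_i^{\tau+1}>t_i^\tau$.

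Put $e_i^\tau=t_{i-1}^\tau-\rho_i(t_i^\tau)$. This is nonnegative by the maximality of $t^\tau_{i-1}$. If $t_{i-1}^\tau=\tau$, then $e_i^\tau\le1$ because $\rho_i(t_i^\tau)\ge\tau-1$. Otherwise $t_{i-1}^\tau=\rho_i(t)$ for some $t\le t_i^\tau$, and $e_i^\tau=0$. Define
$$k_\tau=\sum_i e_i^\tau=\sum_i\big(t_i^\tau-\rho_i(t_i^\tau)\big).$$
The first sum shows that $k_\tau\le N$. It also shows that $k_\tau\ge1$, since otherwise each move $(i,t_i^\tau)$ would come after $(i-1,t_{i-1}^\tau)$, all around the ring. Each term of the second sum is nonincreasing in $\tau$.

If $k_\tau=k_{\tau+w}$, then each $t-\rho_i(t)$ is constant for $t_i^\tau\le t\le t_i^\tau+w$. Read process indices modulo $N$, choose integers $y_x$ with $y_{x-1}-y_x=e_x^\tau$, and put $F(x,y_x+u)=h_x(t_x^\tau+u)$. For $1\le u\le w$, the move $(x,t_x^\tau+u)$ reads the value
$$h_{x-1}(t^\tau_{x-1}+u-e^\tau_x)=F(x-1,y_x+u).$$
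So $F$ is a band, by (1).

Finally, if $c_i$ is the initial counter of $P_i$, then $c_i+t_i^\tau\equiv c_{i-1}+\rho_i(t_i^\tau)\pmod L$. Summing over $i$ gives $L\mid k_\tau$. ∎

**Labels.** The next construction adapts an idea of Greenfeld and Tao [8], who force the last nonzero digit of an integer by constraints along lines. Fix a prime $\pi\in\{5,7\}$. For an integer $z\neq0$, let $v_\pi(z)$ be the exponent of $\pi$ in $z$, and let $\lambda(z)=z/\pi^{v_\pi(z)}$.

A *label* is a unit modulo $\pi^2$ that is either *marked* or *unmarked*. A triple $(a_1,a_2,a_3)$ of labels is *legal* if at least one of the following holds:

- **(L1)** All three are marked.
- **(L2)** None is marked, and $a_1+a_2+a_3\equiv0\pmod{\pi^2}$.
- **(L3)** For some ordering $(i,i',l)$ of the indices, $a_i+a_{i'}\equiv0$ or $a_i+a_{i'}+\pi a_l\equiv0\pmod{\pi^2}$.

Three sequences $A_1,A_2,A_3$ of labels, indexed by the integers $|z|\le\ell$, are *aligned with radius $\ell$* if

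- $(A_1(z_1),A_2(z_2),A_3(z_3))$ is legal whenever $z_1+z_2+z_3=0$, and
- $A_i(z)\equiv z\pmod\pi$ whenever $\pi\nmid z$.

**Lemma 3.3 (Rigidity).** *Let $A_1,A_2,A_3$ be aligned with radius $\ell$, and suppose that $A_1$ or $A_2$ has at most one marked entry. For every $j\ge1$ there is an integer $z_0$ such that*
$$A_2(z)\equiv\lambda(z-z_0)\pmod\pi\quad\text{whenever } |z|\le\ell-3(\pi^j-\pi)\text{ and }\pi^j\nmid z-z_0 .$$

*Proof.* For $j=1$, take $z_0=0$. To pass from $j$ to $j+1$ we may assume $\ell\ge3(\pi^2-\pi)$, as the claim is otherwise empty. Call an index *coprime* if $\pi$ does not divide it. A zero-sum triple of coprime indices cannot satisfy (L3), so it satisfies (L1) or (L2).

*Marks.* Take entries $A_i(z)$ and $A_{i'}(z')$ with coprime $|z|,|z'|\le\ell-\pi$. Choose $l\notin\{i,i'\}$ and $y\in[1,\pi-1]$ with $y\not\equiv-z,-z'\pmod \pi$. Each of the two entries lies in a coprime triple with $A_l(y)$, so they have the same mark. By the hypothesis on $A_1$ and $A_2$, all such entries are unmarked. Hence the coprime triples containing one of them satisfy (L2).

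*Linearity.* Let $e\in\{1,2\}$, and let $z$ and $z+e$ be coprime and at most $\ell-\pi$ in absolute value. Let $l\ne i$, and let $y\in[1,\pi-1]$ be such that $y+e$ and $z+y+e$ are coprime. Comparing the two triples with third index $-(z+y+e)$ gives
$$A_i(z+e)-A_i(z)\equiv A_l(y+e)-A_l(y)\pmod{\pi^2}.$$
Any two pairs $(i,z)$ and $(i',z')$ admit a common $(l,y)$, because only four residues of $y$ are excluded. So the difference is a constant $u_e$. The indices $1,2,3$ give $u_2=2u_1$.

Consecutive coprime indices differ by $1$ or $2$. Therefore
$$A_i(z)\equiv u_1z+\pi b_i\pmod{\pi^2}\qquad\text{for coprime }|z|\le\ell-\pi,$$
where $u_1\equiv1\pmod\pi$. The triple $(1,1,-2)$ gives $b_1+b_2+b_3\equiv0\pmod\pi$. Choose the integers $b_i$ with sum $0$ and $|b_i|\le\pi$.

*The next scale.* Let $|\pi z|\le\ell-2\pi$ and $a=A_3(\pi z)$. Choose $y\in\{1,2\}$ with $y\not\equiv\pm a\pmod\pi$, and consider the indices $(y,-y-\pi z,\pi z)$. The first two labels are unmarked, and their sum is $-\pi(z+b_3)$ modulo $\pi^2$. So (L1) and (L2) fail, and (L3) can hold only with $l=3$. If $\pi\nmid z+b_3$, this forces $a\equiv z+b_3\pmod\pi$. The same argument applies to $A_1$ and $A_2$.

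Consequently the sequences $A_i'(z)=A_i(\pi(z-b_i))$ are aligned with radius $\ell'=\ell/\pi-\pi-2$. They inherit the hypothesis on marks. Let $z_0'$ be given by induction, and put $z_0=\pi(z_0'-b_2)$.

For coprime $z$ the claim is immediate. If $z=\pi(z'-b_2)$ and $|z|\le\ell-3(\pi^{j+1}-\pi)$, then $|z'|\le\ell'-3(\pi^j-\pi)$ because $\pi\ge5$. Since $z-z_0=\pi(z'-z_0')$, the claim follows. ∎

**The protocol.** A *tile* consists of coordinates $(\xi,\zeta)\in\mathbb Z_{35L}^2$ and one *layer* for each $\pi\in\{5,7\}$. A layer contains a symbol of $S$ and a legal triple $(a_1,a_2,a_3)$, whose members are the column, row and diagonal labels. We require
$$a_1\equiv-\xi,\qquad a_2\equiv\zeta,\qquad a_3\equiv\xi-\zeta\pmod\pi,$$
each whenever its right side is nonzero modulo $\pi$.

A value is a pair consisting of a *current* tile and a *saved* tile. Suppose that a process holds $(U,V)$ and that its predecessor's current tile is $W$. The process moves to $(Z,W)$ if there is a tile $Z$ satisfying the following conditions, of which the last three apply in each layer.

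1. The coordinates of $Z$ equal those of $W$ plus $(1,0)$, and also those of $U$ plus $(0,1)$.
2. $Z$ has the column label of $U$, the row label of $W$, and the diagonal label of $V$.
3. The symbol of $Z$ is $\bot$ if its column or row label is marked. Otherwise it is $\gamma$ applied to the symbols of $W$ and $U$.
4. If the column and row labels of $Z$ are both marked, then the symbol of $V$ is $\top$.

There is at most one such $Z$. By condition 1, the protocol is self-disabling, and $\zeta\bmod L$ is a counter as in Lemma 3.2. Let $q(a,b)$ hold iff $\delta(a,b)$ is undefined, so that $Q$ is the set of deadlocks.

In the interior of a diagram, the tiles $W,U,V$ used at $(x,y)$ are the current tiles at $(x-1,y)$, $(x,y-1)$ and $(x-1,y-1)$. Thus labels are constant along columns, rows and diagonals, respectively.

**Lemma 3.4.** *Suppose that the machine does not halt. If this protocol has a band of period $(N,-k)$ and height $w\ge20\pi^j$, where $j\ge1$, then $\pi^j\mid k$.*

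*Proof.* Work in the layer of $\pi$. Translate the band so that the coordinates stored at $(x,y)$ agree with $(x,y)$ modulo $\pi$. The sequence $y_x$ is monotone and takes every integer value. So in each row $y$, the points with $1\le y-y_x\le w$ form a nonempty interval. They have a common row label $B(y)$, and $B$ has period $k$.

Let $\pi\mid y^*$. Choose $x'$ with $y_{x'}=y^*-\lceil w/2\rceil$, and a multiple $x^*$ of $\pi$ with $|x^*-x'|<\pi$. Consider the square of radius $\ell=4\pi^j$ centered at $(x^*,y^*)$. At its points, $y-y_x$ differs from $\lceil w/2\rceil$ by at most $9\pi^j$, and so lies in $[2,w]$.

Let $A_1(z)$ be the label of column $x^*-z$ in this square, $A_2(z)$ that of row $y^*+z$, and $A_3(z)$ that of the diagonal $x-y=x^*-y^*+z$. These sequences are aligned with radius $\ell$.

Suppose that the square has two marked columns and two marked rows. Take consecutive ones. By condition 3, the symbols in the rectangle that they bound copy $\Gamma$. Condition 4 at its far corner then places $\top$ in $\Gamma$, which is impossible.

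So Lemma 3.3 applies. It gives a residue $\theta$ modulo $\pi^j$ such that, on the window $|y-y^*|\le\pi^j$,
$$B(y)\equiv\lambda(y-\theta)\pmod\pi\qquad\text{for } y\not\equiv\theta\pmod{\pi^j}.\tag{4}$$

Any $\pi^j$ consecutive rows determine $\theta$. Indeed, suppose that $\theta'$ also works and that $v=v_\pi(\theta'-\theta)<j$. Choose one of these rows with $y-\theta\equiv a\pi^v\pmod{\pi^{v+1}}$, where $a\not\equiv0,\lambda(\theta'-\theta)\pmod\pi$. Then (4) gives two different residues for $B(y)$.

The windows of consecutive $y^*$ share at least $\pi^j$ rows, so a single $\theta$ satisfies (4) for all $y$. By periodicity, so does $\theta+k$. Hence $\pi^j\mid k$. ∎

*Proof of Theorem 3.1.* Suppose that the machine halts, and choose $j\ge1$ with $5^j>n_0$. In the layer of $\pi$, define a sequence $A$ of period $\pi^{j+1}$ as follows.

- If $\pi^j\nmid z$, then $A(z)$ is $\lambda(z)$ modulo $\pi^2$, unmarked.
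- $A(\pi^jz')$ is marked. Its unit is the least positive residue of $z'$ modulo $\pi$ if $\pi\nmid z'$, and is $1$ otherwise.

Every zero-sum triple of indices is legal. If $\pi^j$ divides all three, then (L1) holds. Otherwise divide them by the largest common power of $\pi$. Either all three quotients are coprime, which gives (L2), or exactly two are, which gives (L3).

Give the point $(x,y)$ the coordinates $(x,y)$, the labels $A(-x),A(y),A(x-y)$, and the symbol $\Gamma(x\bmod\pi^j,\,y\bmod\pi^j)$. Its saved tile is the current tile at $(x-1,y)$. This is a doubly periodic plane diagram. By Lemma 2.4, $T(N)=\infty$ for some $N$.

Now suppose that the machine does not halt. The unmarked labels $\lambda(-x),\lambda(y),\lambda(x-y)$ and the constant symbol $\top$ give a diagram on the region $x>y>0$. This region contains arbitrarily large squares, so $T(N)\ge\binom N2$ by Lemma 2.3.

For the upper bound, take a finite computation with $m=\min_i m_i\ge1$, and apply Lemma 3.2. Every $k_\tau$ is a multiple of $L$ in $[1,N]$. If a value $k$ occurs $w+1$ times, then Lemma 3.4 gives $w<20\pi^{v_\pi(k)+1}$ for both primes. So $k$ occurs at most
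$$140\min\big(5^{v_5(k)},7^{v_7(k)}\big)\le140\sqrt{5^{v_5(k)}7^{v_7(k)}}$$
times. Since $L$ is coprime to $35$,
$$m\le140\sum_{a,b\ge0}\sqrt{5^a7^b}\,\frac{N}{L\,5^a7^b}=\frac{140\,N/L}{(1-5^{-1/2})(1-7^{-1/2})}<\frac{420N}{L}.$$
By (3), every computation has at most $\binom N2+420N^2/L$ steps. A maximal one therefore ends in a deadlock, which is in $Q$. ∎

If $\liminf g(N)/N>1/2$, fix $L$ and $d$ such that $g(N)+d\ge(1/2+420/L)N$ for all $N$. The protocol then meets the deadline iff the machine does not halt. This proves the negative parts of Theorem 2.7(1) and (2). For $g(N)=cN$ with $c>1/2$, one can take $d=0$.

### 3.2 General Leadsto Properties

An initial predicate can supply fuel that limits the number of laps. The fuel device follows Gajser [7, Lemma 4.1]. The additional difficulty here is that a conjunctive $R$ cannot guarantee a unique initiator, so collisions can corrupt a simulation.

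**Theorem 3.5.** *Given a Turing machine and an integer $\beta\ge2$, one can compute $p,R,Q$ such that every computation from $R$ has at most $N(\log_\beta N+2)$ steps, and $p$ satisfies $R\leadsto Q$ iff the machine does not halt.*

*Proof.* There are three kinds of values:

- the two special values $\mathsf{err}$ and $\mathsf{end}$;
- the *gate values* $\mathsf{init},\mathsf{gate}_0,\mathsf{gate}_1$;
- the *cell values* $(\varphi,f,c,o,s)\in\mathbb Z_2\times\{0,1\}\times\mathbb Z_\beta\times\{0,1\}\times S$, whose fields are phase, fuel, count, permit and symbol.

A successor reads $\mathsf{gate}_\varphi$ as $(\varphi,0,0,0,\bot)$, and reads $\mathsf{init}$ as $(0,0,0,0,\bot)$.

The predicate $R$ says that every process holds $\mathsf{init}$ or $(0,1,0,0,\bot)$. We call the process a *gate* or a *cell* accordingly. The predicate $Q$ says that no process holds $\mathsf{init}$ or $\mathsf{end}$.

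A process with value $b$ and predecessor value $a$ follows the first applicable rule. It is disabled if none applies.

1. If $b=\mathsf{err}$, it is disabled. Otherwise, if $a=\mathsf{err}$, it writes $\mathsf{err}$.
2. If $b=\mathsf{end}$, it is disabled. Otherwise, if $a=\mathsf{end}$, it writes $\mathsf{end}$ when $b$ is a cell value and $\mathsf{err}$ when $b$ is a gate value.
3. If $b=\mathsf{init}$, it writes $\mathsf{gate}_{\varphi(a)+1}$.
4. If $b=\mathsf{gate}_{\varphi(a)}$ and $o(a)=1$, it writes $\mathsf{end}$ when $s(a)=\top$, and $\mathsf{gate}_{\varphi(a)+1}$ otherwise.
5. If $b$ is a cell value with $\varphi(b)\ne\varphi(a)$, it writes the cell value with $\varphi=\varphi(a)$, $c=c(a)+f(b)$, $s=\gamma(s(a),s(b))$ and $o=\max(o(a),f)$. Here the new fuel $f$ is $1$ iff $f(b)=1$ and $c=0$.

These rules are self-disabling.

*Number of steps.* Cells are initially disabled. So a cell has $\rho_i(1)\ge1$, and it moves at most as often as its predecessor. Without gates, nothing moves.

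Trace a rule-4 move of a gate back along reads. This gives a propagation of rule-5 moves through all the cells between the previous gate and this one. If it finds $\Phi$ units of fuel, it leaves $\lfloor\Phi/\beta\rfloor$, and the permit shows that this number is positive. By (2), successive such propagations visit every cell in the same order, and fuel is never restored. So a gate uses rule 4 at most $\log_\beta N$ times. It makes at most two other moves, and the bound follows.

*The machine halts.* Take one gate and $\beta^{n_0}$ cells. A single propagation circles the ring. On lap $t\le n_0$ it brings the gate a permit and the symbol $\Gamma(N-1,t)$. By lap $n_0$ the gate writes $\mathsf{end}$, and then all cells do. This is a deadlock outside $Q$, so Lemma 2.5 applies.

*The machine does not halt.* Suppose that a computation from $R$ ends in a deadlock outside $Q$. A process holding $\mathsf{init}$ is always enabled, so some process holds $\mathsf{end}$. The value $\mathsf{err}$ was never written, since it would fill the ring in a deadlock. By rule 2, every process holds $\mathsf{end}$. There is at least one gate, and each gate wrote $\mathsf{end}$ by rule 4.

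Put $n_i=m_i-1$. The first $n_i$ moves of a cell read indices in $[1,n_{i-1}]$. All $n_i+1$ moves of a gate read indices in $[0,n_{i-1}]$. In both cases $n_i\le n_{i-1}$, so all the $n_i$ are equal. Hence $\rho_i(t)=t$ for every cell and every $t\le n_i$. The $x$-th cell after a gate thus has the symbol $\Gamma(x,t)$ after $t\le n_i$ moves. A gate read $\top$, which is a contradiction. ∎

If $\liminf g(N)/\log N>0$, fix $\beta$ and $d$ with $g(N)+d\ge\log_\beta N+2$ for all $N$. This proves the negative part of Theorem 2.7(3). Theorem 3.5 also strengthens the undecidability theorem of [3]: the problem stays undecidable when all computations from $R$ are known to end within $N(\log_2N+2)$ steps.

## 4 Decidability for Short Deadlines

This section shows that below each threshold only linear response times occur, and that these can be analyzed exactly.

**Lemma 4.1.** *If some process moves at least $(n+1)^2$ times in a computation on some ring, then $p$ has an $n$-square.*

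*Proof.* Take the computation to be finite, and choose $i$ with $m=m_i$ maximal. Put $\sigma_0(t)=t$ and $\sigma_{e+1}(t)=\rho_{i-e}(\sigma_e(t))$. Since $\sigma_e(t)\ge t-e$, the maps $\sigma_0,\dots,\sigma_n$ are defined on $[n,m]$. They are strictly increasing, with values in $[0,m]$.

The $m-n$ increments of $\sigma_n$ are positive and sum to at most $m$, so at most $n$ of them exceed $1$. Thus $[n,m]$ splits into at most $n+1$ intervals on which $\sigma_n$ has unit increments. It has more than $n(n+1)$ points, so one of these intervals contains $n+1$ points $t_0,\dots,t_0+n$.

By (2), every $\sigma_e$ has unit increments there. By (1), $F(n-e,y)=h_{i-e}(\sigma_e(t_0+y))$ is an $n$-square. ∎

**Theorem 4.2 (One Ring Suffices).** *Suppose that, for some $K\ge2$, every computation on the ring of size $K$ has fewer than $\binom K2$ steps. Then on every ring and from every state, each process moves fewer than $K^2$ times.*

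*Proof.* By Lemma 2.3 there is no $(K-1)$-square. Apply Lemma 4.1. ∎

The next lemma shows that the scheduler can do strictly better than the triangle of Lemma 2.3. It uses Khintchine's recurrence theorem [14]: if $\sigma$ preserves a probability measure $\nu$ and $\nu(E)>0$, then the set of $n\ge1$ with $\nu(E\cap\sigma^{-n}E)\ge\nu(E)^2/2$ has bounded gaps. Here, "bounded gaps" means that the set meets every sufficiently long interval of positive integers.

**Lemma 4.3.** *If $p$ has a plane diagram, then there is an $\varepsilon>0$ such that, for a set of $N$ with bounded gaps, the ring of size $N$ has a computation of at least $(1/2+\varepsilon)N^2$ steps.*

*Proof.* The plane diagrams form a nonempty compact translation-invariant space. It carries an invariant probability measure $\nu$, obtained as a weak limit of averages over large squares.

For $A\subseteq D$ and $\ell\ge1$, let $E(x,y)$ be the event that column $x$ takes all its values in $A$, and takes every value of $A$ in rows $y+1,\dots,y+\ell$. As $A$, $\ell$ and $y$ vary, the events $E(0,y)$ cover the space. So we can fix $A$ and $\ell$ with $\nu(E(0,0))>0$. Put $\eta=\nu(E(0,0))^2/2$.

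By Khintchine's theorem and vertical invariance, for a set of $N$ with bounded gaps,
$$\nu\big(E(-1,y)\cap E(N-1,y)\big)\ge\eta\qquad\text{for all }y .$$
Take such an $N>\ell$. The rows $2-N,\dots,0$ contain $\lfloor(N-1)/\ell\rfloor$ disjoint windows of length $\ell$. By averaging, there is a diagram $F$ in which column $-1$ takes its values in $A$, and column $N-1$ takes every value of $A$ in each of $k\ge\eta\lfloor(N-1)/\ell\rfloor$ of these windows. Choosing one row in each of them, we obtain
$$2-N\le z_1<\dots<z_k\le0\qquad\text{with}\qquad F(N-1,z_j)=F(-1,j).$$

Start the ring at the cut $y_i=-i$. For $j=1,\dots,k$, use Lemma 2.3 to reach the cut
$$y_0=j-1,\qquad y_i=\max(j-i,z_j)\quad(i\ge1).$$
Since $z_j\ge j+1-N$, process $P_{N-1}$ now holds $F(N-1,z_j)=F(-1,j)$. So $P_0$ can move to $F(0,j)$. Since $y_1=j-1$, the result is again a cut, and it lies below the next target.

Finally, go to the cut $(k,\dots,k)$. The computation has $\binom N2+kN$ steps. So $\varepsilon=\eta/(2\ell)$ works for large $N$. ∎

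Call a strongly connected component of $G_R$ *relevant* if it contains an arc that violates $q$. Every state of $R\setminus Q$ is a closed walk in a relevant component. If no component is relevant, then $T$ is identically zero. We assume that one is.

**Definition 4.4 (History Graph).** Consider nonempty words over $D$, and let the *weight* of a word be its length minus one. Draw an arc $h\to h'$ if $(h(0),h'(0))$ is an arc inside a relevant component, and some map $\rho$ satisfies (1) and (2) with $h_{i-1}=h$ and $h_i=h'$. The *roots* are the one-letter words from relevant components. The *history graph* $H$ is the part reachable from the roots.

Each word has finitely many successors, and they can be computed.

**Lemma 4.5.**

1. *The histories of a finite computation starting in $R\setminus Q$ form a closed walk in $H$.*
2. *A walk from a root with $n$ vertices gives the histories of $n$ consecutive processes in a computation that starts in $R$ and avoids $Q$. The ring size can be taken in $[n+2,n+2M]$, and equal to $n+2$ if $R=\mathit{true}$.*

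*Proof.* (1) Let $h_i^\tau$ be the history of $P_i$ during the first $\tau$ steps. Then $h_i^0$ is a root and $h_{i-1}^\tau\to h_i^{\tau+1}$. So all these words are in $H$. The complete histories satisfy $h_{i-1}\to h_i$.

(2) Add the processes one at a time. Insert the moves of each new process at times when its predecessor holds the values to be read. This does not affect the earlier processes. The initial values form a walk in a relevant component. Close it using between $2$ and $2M$ further processes, two adjacent ones of which violate $q$, and never move these processes. If $R=\mathit{true}$, two further processes suffice. ∎

**Theorem 4.6 (Gaps).** *If $H$ is finite, then $R\leadsto Q$ can be decided from $H$. Suppose that it holds, and let $\mu$ be the largest mean vertex weight of a cycle of $H$. Then $T(N)\le\mu N$ for all $N$. Moreover $T(N)\ge\mu N-O(1)$ on a set with bounded gaps, and for all $N$ if $R=\mathit{true}$.*

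*If $H$ is infinite, then the following hold.*

1. *$T(N)\ge\frac13N\log_MN$ on a set with bounded gaps.*
2. *If $R=\mathit{true}$, then $T(N)\ge\binom{N-2}2$ for all $N$.*
3. *For silent stabilization, $T(N)\ge\binom N2$ for all $N$. Also, for some $\varepsilon>0$, we have $T(N)\ge(1/2+\varepsilon)N^2$ on a set with bounded gaps.*

*Proof.* Let $H$ be finite. By Lemma 4.5(1), every computation from $R\setminus Q$ has at most $\mu N$ steps. For the lower bound, apply Lemma 4.5(2) to walks that reach an optimal cycle and then follow it.

By Lemma 2.5, $R\leadsto Q$ fails iff some computation leads from $R\setminus Q$ to a deadlock outside $Q$. Encode a candidate as a word of length $N\ge 2$, whose letters $(h_i,\rho_i)$ come from a finite alphabet. A word satisfying (1) and (2) cyclically comes from a computation iff the precedence constraints
$$(i,t-1)\prec(i,t),\qquad (i-1,\rho_i(t))\prec(i,t)\prec(i-1,\rho_i(t)+1)$$
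are acyclic, where constraints on nonexistent moves are omitted. Indeed, any linear extension is then a computation.

Since $t$ is bounded, a set of moves is a bounded tuple of sets of positions. So acyclicity is expressible in monadic second-order logic, as are the conditions on the first and last states. Satisfiability of this logic over finite words is decidable [2].

Now let $H$ be infinite. It has finitely many roots and is finitely branching. So for every $n$ it has a path from a root with $n$ distinct vertices. Fewer than $2M\sqrt n$ words have weight below $\frac12\log_Mn$. The path therefore has weight at least $\frac12(n-2M\sqrt n)\log_Mn$, and Lemma 4.5(2) gives the first claim.

The graph $H$ also has words of arbitrarily large weight. By Lemmas 4.5(2) and 4.1, $p$ has squares of all sizes, and hence a plane diagram. For the second claim, apply Lemma 2.3 to $N-2$ processes while the other two stay idle and violate $q$. The third claim follows from Lemmas 2.3 and 4.3. ∎

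By Theorem 3.1, the constant $1/2$ in the third claim cannot be raised. By Theorem 3.5, the order $N\log N$ in the first cannot be raised either. For a non-halting machine, a single gate there makes unboundedly many moves as $N$ grows, so $H$ is infinite.

**Algorithm 1** (Verification with rate $g$).

1. If $G_R$ has no relevant component, accept.
2. Run two tasks in parallel.
   - Task A generates $H$ breadth-first.
   - Task B computes $T(2),T(3),\dots$ and rejects as soon as $T(N)>N(g(N)+d)$.
3. If Task A finishes, decide $R\leadsto Q$ by Theorem 4.6. Reject if it fails, and otherwise compute $\mu$.
4. Continue Task B. Accept once it has passed a size $N$ with $g(N)+d\ge\mu$.

**Theorem 4.7.** *Every answer of Algorithm 1 is correct. The algorithm terminates in all the cases that Theorem 2.7 declares decidable.*

*Proof.* Rejections are clearly correct. Acceptance in Step 4 is correct because $T(N)\le\mu N$ and $g$ is nondecreasing.

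Suppose that $H$ is finite and Step 4 is reached. If no size has $g(N)+d\ge\mu$, then $g$ is constant. The lower bound $\mu N-O(1)$ then makes Task B reject.

Suppose that $H$ is infinite. By Theorem 4.6, $T(N)\ge N\phi(N)$ on a set with gaps at most some constant $C$. In cases (1), (2) and (3) of Theorem 2.7, the function $\phi(N)$ is respectively
$$(1/2+\varepsilon)N,\qquad N/2-3,\qquad \tfrac13\log_MN .$$
In each case, the hypothesis on $g$ gives arbitrarily large $N'$ with $g(N')+d<\phi(N'-C)$. The set contains a size in $[N'-C,N']$, and that size violates the deadline. So Task B rejects. ∎

This completes the proof of Theorem 2.7. A given domain supports only finitely many protocols. So in the decidable cases, one can also decide whether some protocol on that domain meets the deadline, and construct one if so.

## 5 Case Studies

This section applies the results to two small protocols.

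### 5.1 Sum-Not-2

The Sum-Not-2 protocol [3, 6] has $D=\{0,1,2\}$ and
$$\delta(0,2)=1,\qquad\delta(1,1)=2,\qquad\delta(2,0)=1 .$$
Take $R=\mathit{true}$, and let $q(a,b)$ mean $a+b\ne2$.

Task A finishes with the eight histories $0,\ 1,\ 2,\ 01,\ 12,\ 21,\ 012,\ 212$. Every pair that violates $q$ is enabled, so there is no deadlock outside $Q$. The cycle $012\to212\to012$ gives $\mu=2$. Hence $2N-O(1)\le T(N)\le2N$ for all $N$.

### 5.2 Modular Counter

This example shows that "fewer than" in Theorem 4.2 cannot be replaced by "at most". Fix $L>K$, and let $D=\mathbb Z_L$, with $\delta(b+1,b)=b+1$ as the only actions.

No multiple of $L$ lies in $[1,K]$. So by Lemma 3.2, every computation on $K$ processes leaves some process idle. By (3), it has at most $\binom K2$ steps.

On $L+1$ processes, however, start from $x_i=-i$ and move $P_L,P_{L-1},\dots,P_0$ in this order. Every value increases by one, so the schedule can be repeated forever.

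## 6 Related Work

Klinkhamer and Ebnenasir [15] relate livelocks to periodic tilings and prove livelock-freedom undecidable. Ebnenasir derives the undecidability of leadsto for global predicates [3] and for local ones [4]. Farahat [5] gives a polynomial-time sufficient test for livelock-freedom, and exhibits a protocol built from aperiodic tiles on which his method is inconclusive.

Our results give aperiodicity an operational meaning. An action $\delta(a,b)=c$ is a Wang tile with incoming colors $a,b$ and both outgoing colors $c$. By Lemmas 2.3, 2.4 and 4.1, a livelock-free protocol has computations of superlinear length exactly when this tile set is aperiodic. Jeandel and Rao [12] proved that an aperiodic Wang set has at least eleven tiles. So every livelock-free protocol with at most ten actions terminates in $O(N)$ steps.

Bernard et al. [1] prove a lower bound of $N(N-1)/2$ steps for silent deterministic coloring in unidirectional networks. Theorem 4.6 shows that this count applies to every constant-space silent protocol in our model that is not linear. The gap resembles Gromov's theorem that a subquadratic isoperimetric inequality implies a linear one [9].

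The closest work on deadlines is that of Gajser [7]. He shows that reasonable time bounds for one-tape Turing machines can be verified below order $n\log n$, and not from that order on. Our histories play the role of crossing sequences, and the counting in Theorem 4.6(1) is the classical argument (see Hartmanis [11]). The quadratic threshold does not come from that argument. It depends on the self-disabling property and on the freedom to start in any state.

Deterministic aperiodic tile sets go back to Kari [13], and the undecidability of periodic tiling is due to Gurevich and Koryakov [10]. Lemma 3.3 borrows from Greenfeld and Tao [8] the use of two digits to pass a constraint to the next scale. Aperiodicity alone does not give Theorem 3.1, because collisions change the period $(N,-k)$ during a computation. Lemma 3.2 and the use of two primes control the sum over all these periods.

## 7 Conclusions and Future Work

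We located the thresholds at which verifying a deadline on symmetric uni-rings of deterministic, self-disabling, constant-space processes becomes undecidable. For silent stabilization the threshold is $N^2/2$, with a sharp constant. For general conjunctive leadsto properties it has order $N\log N$. Below these thresholds only linear response times occur, and their slope can be computed.

Two questions remain. We have not settled $\mathit{true}\leadsto Q$ for non-silent protocols when $\liminf g(N)/N=1/2$. We also give no complexity bound for Algorithm 1, and it would be useful to know the exact complexity of verifying a linear deadline.

## References

[1] S. Bernard, S. Devismes, M. Gradinariu Potop-Butucaru, and S. Tixeuil. Bounds for self-stabilization in unidirectional networks. arXiv:0805.0851, 2008.

[2] J. R. Büchi. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 6, 1960.

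[3] A. Ebnenasir. Verification and synthesis of symmetric uni-rings for leads-to properties. arXiv:1905.09726, 2019.

[4] A. Ebnenasir. Verification and synthesis of responsive symmetric uni-rings. *IEEE Transactions on Software Engineering*, 2022.

[5] A. Farahat. Practical livelock analysis in parameterized unidirectional rings. arXiv:2603.21443, 2026.

[6] A. Farahat and A. Ebnenasir. Local reasoning for global convergence of parameterized rings. In *ICDCS*, pages 496–505, 2012.

[7] D. Gajser. Verifying time complexity of deterministic Turing machines. arXiv:1307.3648, 2013.

[8] R. Greenfeld and T. Tao. A counterexample to the periodic tiling conjecture. *Annals of Mathematics*, 200, 2024.

[9] M. Gromov. Hyperbolic groups. In *Essays in Group Theory*. Springer, 1987.

[10] Yu. Gurevich and I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal*, 13, 1972.

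[11] J. Hartmanis. Computational complexity of one-tape Turing machine computations. *Journal of the ACM*, 15, 1968.

[12] E. Jeandel and M. Rao. An aperiodic set of 11 Wang tiles. *Advances in Combinatorics*, 2021.

[13] J. Kari. The nilpotency problem of one-dimensional cellular automata. *SIAM Journal on Computing*, 21, 1992.

[14] A. Khintchine. Eine Verschärfung des Poincaréschen „Wiederkehrsatzes“. *Compositio Mathematica*, 1, 1935.

[15] A. Klinkhamer and A. Ebnenasir. On the verification of livelock-freedom and self-stabilization on parameterized rings. *ACM Transactions on Computational Logic*, 2019.
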